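# Finite-Sample Inference for a Common Pairwise Coefficient Alpha with Unequal Item Variances

Claude

*Autonomous unpublished manuscript*

**Summary.** The individualized coefficient alpha of Liu, Hu and Zhou leads to a covariance model in which all pairs of items share one alpha while each item has its own variance. We ask what the unknown variances cost in inference about alpha, and show that for normal responses they cost nothing at the usual levels. The classical $F$ interval, derived under compound symmetry, keeps its coverage throughout this model. This holds for any number of items, any sample with at least two residual degrees of freedom, and any tail probability up to $e^{-2}\approx0.135$. The constant $e^{-2}$ is best possible. The corresponding test is exactly maximin when both nominal error rates are at most $e^{-2}$. With three or more items, the guarantee fails under arbitrarily small differences among the pairwise alphas.

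**Keywords:** reliability, coefficient alpha, unequal variances, $F$ distribution, confidence interval, maximin test.

## 1 Introduction

The standard confidence interval for coefficient alpha (Cronbach, 1951) is the $F$ interval of Kristof (1963) and Feldt (1965). Its derivation assumes normal responses and compound symmetry, that is, equal variances and equal covariances. Much later work addresses the second assumption. Kristof (1970) gave an exact procedure for two parts with unequal variances. Barchard and Hakstian (1997) studied the robustness of the $F$ interval by simulation. Van Zyl, Neudecker and Nel (2000) found the limiting distribution of sample alpha for a general covariance matrix. Kistner and Muller (2004) found its exact distribution, which depends on that unknown matrix.

Liu, Hu and Zhou (2017) defined an alpha for each subject and each pair of items. They estimated it by three sets of estimating equations, one of which serves to estimate the variances. The final model in their application has a separate variance for each item and one alpha for all pairs. This structure is in general neither compound symmetric nor essentially tau-equivalent, and the work above gives no finite-sample guarantee for it beyond two items. It is natural to ask how much is lost by not knowing the variances.

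The closest results concern independent items. Box (1954) observed numerically that unequal column variances make the test for rows in a two-way layout conservative. Bakirov and Székely (2006) proved that Student's two-sided test is conservative under unequal variances at levels up to about $0.083$; see also Ibragimov and Müller (2010). In our terms, their theorem concerns the upper tail when alpha is zero and there is one residual degree of freedom. Recent finite-sample results of Taraldsen (2026) on the Behrens–Fisher interval, and of Xia et al. (2026) on the regression $F$ test, concern inference about means.

In this article we prove that, when the pairwise alphas are equal, equal variances are least favourable for both tails of the $F$ pivot. The result covers every value of alpha and every number of residual degrees of freedom from two upward. At alpha equal to zero it proves Box's observation for levels up to $e^{-2}$.

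Sections 2 and 3 give the notation and the model, and Section 4 describes the interval. Section 5 states and proves the main theorem. Section 6 treats optimal testing and sharpness. Section 7 gives an illustration, and Section 8 discusses limitations.

## 2 Notation

Let $\mathbf Y_p=(Y_{1p},\dots,Y_{kp})^T$ contain the scores of subject $p$ on $k\ge2$ items. Its covariance matrix $\Sigma=(\sigma_{ij})$ is positive definite. Write $\mathbf 1$ for the vector of ones, $\mathbf v=\mathbf 1/\sqrt k$ and $P=I-\mathbf v\mathbf v^T$. The overall coefficient alpha is
$$
\alpha=\frac{k}{k-1}\left(1-\frac{\operatorname{tr}\Sigma}{\mathbf 1^T\Sigma\mathbf 1}\right)
=1-\frac{\operatorname{tr}(P\Sigma)}{(k-1)\,\mathbf v^T\Sigma\mathbf v}. \tag{1}
$$
Following Liu, Hu and Zhou (2017), the pairwise alpha $\alpha_{ij}$ is defined by
$$
\frac{\alpha_{ij}}{2-\alpha_{ij}}=\eta_{ij}:=\frac{2\sigma_{ij}}{\sigma_{ii}+\sigma_{jj}}.
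$$
With $H=(\eta_{ij})$, which has unit diagonal, and $D=\operatorname{diag}(\sigma_{11},\dots,\sigma_{kk})$, this definition reads
$$
\Sigma=\tfrac12(DH+HD). \tag{2}
$$

## 3 Model

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent and normal, with $E[Y_{ip}]=\mathbf X_p^T\beta_i$ and common covariance matrix $\Sigma$. Let $\nu$ be $n$ minus the rank of the design matrix. We assume that $\alpha_{ij}=\alpha_*$ for all $i\ne j$, or equivalently
$$
H=(1-\eta)I+\eta\mathbf 1\mathbf 1^T,\qquad \eta=\frac{\alpha_*}{2-\alpha_*}. \tag{3}
$$
The item variances are unknown and are restricted only by positive definiteness of $\Sigma$. For example, when $k=3$ and $\alpha=0.8$, one variance can be seven times the other two. Compound symmetry is the case $D\propto I$.

By (2) and (3), $\mathbf 1^T\Sigma\mathbf 1=\{1+(k-1)\eta\}\operatorname{tr}D$ and $\operatorname{tr}(P\Sigma)=(1-\eta)(1-1/k)\operatorname{tr}D$. Hence $-1/(k-1)<\eta<1$ and
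$$
1-\alpha=\frac{1-\eta}{1+(k-1)\eta},\qquad \alpha_*=\frac{2\alpha}{k-(k-2)\alpha}. \tag{4}
$$
The Spearman–Brown relation therefore holds whatever the variances, and inference about $\alpha_*$ is equivalent to inference about $\alpha$.

## 4 Estimation

Let $S$ be the matrix of sums of squares and products of the least squares residuals, so that $S\sim\text{Wishart}(\nu,\Sigma)$. Define $\hat\alpha$ by substituting $S$ for $\Sigma$ in (1), and put
$$
R=\frac{1-\alpha}{1-\hat\alpha}.
$$
Let $F$ have the $F$ distribution with $\nu$ and $\nu(k-1)$ degrees of freedom, and let $F_\gamma$ be its $\gamma$ quantile. Under compound symmetry $R$ is distributed as $F$. This gives the Kristof–Feldt interval
$$
\left[\,1-(1-\hat\alpha)F_{1-\gamma},\ \ 1-(1-\hat\alpha)F_{\gamma}\,\right]. \tag{5}
$$
Its image under the increasing map in (4) is an interval for $\alpha_*$.

With unequal variances, the numerator and denominator of $R$ are dependent, and the denominator is in general not a multiple of a chi-square variable.

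## 5 Finite-Sample Property of the Estimator

**Theorem 1.** *Assume the model of Section 3, with $k\ge2$ and $\nu\ge2$. For every $0<\gamma\le e^{-2}$,*
$$
\Pr(R>F_{1-\gamma})\le\gamma\qquad\text{and}\qquad \Pr(R<F_\gamma)\le\gamma. \tag{6}
$$
*Both are equalities when the item variances are equal. In particular, the minimum coverage of (5) over the model is exactly $1-2\gamma$.*

The theorem covers every equal-tailed interval with confidence level at least 73%.

The proof uses four lemmas. Lemma 1 turns equality of the pairwise alphas into a matrix inequality, and Lemma 2 integrates it to bound a determinant. Lemma 3 bounds a tail probability by that determinant, without loss at equal variances. Lemma 4 supplies the constant $e^{-2}$.

### 5.1 A Consequence of Equal Pairwise Alphas

Let $M=P+\sqrt{1-\alpha}\,\mathbf v\mathbf v^T$ and $\Omega=M\Sigma M$.

**Lemma 1.** *For every real $z$ such that $I+z\Omega$ is positive definite,*
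$$
\operatorname{tr}(I+z\Omega)^{-1}\le\mathbf 1^T(I+z\Omega)^{-1}\mathbf 1. \tag{7}
$$

*Proof.* The assertion is unchanged when $\Omega$ is multiplied by a positive constant, so we may assume $\operatorname{tr}D=k$. Put $a=1-\eta$ and $r=1+(k-1)\eta$. In an orthonormal basis whose first vector is $\mathbf v$,
$$
D=\begin{pmatrix}1&\mathbf b^T\\ \mathbf b&A\end{pmatrix},\qquad
H=\begin{pmatrix}r&0\\0&aI\end{pmatrix},\qquad \operatorname{tr}A=k-1.
$$
By (2) and $1-\alpha=a/r$,
$$
\Omega=a\begin{pmatrix}1&\sqrt\kappa\,\mathbf b^T\\ \sqrt\kappa\,\mathbf b&A\end{pmatrix},\qquad \kappa=\frac{(a+r)^2}{4ar}\ge1.
$$
Drop the factor $a$. Then $K=(I+zA)^{-1}$ is positive definite, and the Schur complement $s_\kappa=1+z-\kappa z^2\mathbf b^TK\mathbf b$ is positive. Block inversion gives
$$
\mathbf 1^T(I+z\Omega)^{-1}\mathbf 1=\frac{k}{s_\kappa},\qquad
\operatorname{tr}(I+z\Omega)^{-1}=\operatorname{tr}K+\frac{1+\kappa z^2\mathbf b^TK^2\mathbf b}{s_\kappa}.
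$$
So (7) is equivalent to
$$
\Delta(\kappa):=k-1-\kappa z^2\mathbf b^TK^2\mathbf b-s_\kappa\operatorname{tr}K\ge0.
$$

For fixed $z$, $A$ and $\mathbf b$, the function $\Delta$ is affine in $\kappa$. At $\kappa=1$ we have $s_1\ge s_\kappa>0$, and the matrix being inverted is $I+zD$. This matrix is diagonal in the original basis, so (7) is an equality and $\Delta(1)=0$.

The eigenvalues of $I+zA$ are positive with mean $1+z$. The arithmetic–harmonic mean inequality therefore gives $\Delta(0)=k-1-(1+z)\operatorname{tr}K\le0$. Hence $\Delta(\kappa)\ge0$ for $\kappa\ge1$. ∎

### 5.2 A Determinant Bound

Fix $t>0$, and put
$$
C=\frac{kt}{1+t}\in(0,k),\qquad m=\frac\nu2\ge1,\qquad N=(k-1)m.
$$
The matrix $MSM$ is $\text{Wishart}(\nu,\Omega)$, and $R-(k-1)t$ has the same sign as $\operatorname{tr}\{(\mathbf 1\mathbf 1^T/C-I)MSM\}$.

By Sylvester's law of inertia, $\Omega^{1/2}(\mathbf 1\mathbf 1^T/C-I)\Omega^{1/2}$ has one positive and $k-1$ negative eigenvalues. Rescale $\Omega$ so that they are $1,-\lambda_1,\dots,-\lambda_{k-1}$. Then
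$$
\Pr\{R>(k-1)t\}=\Pr\Big(\xi_0>\sum_{i=1}^{k-1}\lambda_i\xi_i\Big), \tag{8}
$$
where the $\xi_i$ are independent gamma variables with shape $m$ and scale 1. The same identity holds with both inequalities reversed.

Define
$$
\Psi(z)=\prod_{i=1}^{k-1}(1+z\lambda_i),\qquad
\Psi_j(z)=\left(1+\frac{zC}{j-C}\right)^{j-1}\quad\text{for real }j>C.
$$
Under equal variances $\Psi(z)=\Psi_k(z)=(1+zt)^{k-1}$. In the next lemma $j$ acts as an effective number of items.

**Lemma 2.**

*(a) If $0<\zeta\le1$, then $\Psi(\zeta)\ge\Psi_j(\zeta)$ for some $j\in(C,k]$.*

*(b) If $C<1$ and $-(2-C)/C<\zeta<0$, then $1+\zeta\lambda_i>0$ for all $i$, and $\Psi(\zeta)\ge\Psi_j(\zeta)$ for some $j\in[2,k]$.*

*Proof.* Let $z_0<0$ be the largest zero of $\det(I+z\Omega)$. For $z>z_0$ define
$$
g(z)=\frac1{\mathbf 1^T(\Omega^{-1}+zI)^{-1}\mathbf 1}
=\min_{\mathbf 1^T\mathbf u=1}\left(\mathbf u^T\Omega^{-1}\mathbf u+z\,\mathbf u^T\mathbf u\right).
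$$
This function is positive, smooth and concave. Its slopes are at least $1/k$, because $\mathbf u^T\mathbf u\ge1/k$. The matrix determinant lemma gives
$$
(1-z)\Psi(z)=\det(I+z\Omega)\left\{1-\frac{z}{Cg(z)}\right\}, \tag{9}
$$
so $g(1)=1/C$. Subtracting each side of (7) from $k$ gives
$$
z\,\frac{d}{dz}\log\det(I+z\Omega)\ge\frac{z}{g(z)}. \tag{10}
$$

For $z\in(z_0,1]$, let $1/j(z)$ be the slope of the chord of $g$ between $z$ and $1$, using the tangent when $z=1$. Then $j(z)$ is continuous and $0<j(z)\le k$. Fix $z$, write $j=j(z)$, and let $\ell(y)=1/C+(y-1)/j$ be the line containing the chord.

If $z\ge0$, concavity gives $0<g\le\ell$ on $[0,z]$. If $z<0$, it gives $g\ge\ell>0$ on $[z,0]$. In both cases $\ell(0)>0$, so $j>C$. In both cases (10) also yields $\log\det(I+z\Omega)\ge\int_0^z dy/\ell(y)$, that is,
$$
\det(I+z\Omega)\ge\left\{\frac{\ell(z)}{\ell(0)}\right\}^{j}=\left(1+\frac{zC}{j-C}\right)^{j}. \tag{11}
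$$
We have $g(z)=\ell(z)$ and $\ell(z)-z/C=(1-z)\ell(0)$. Thus (9) becomes $\Psi(z)=\det(I+z\Omega)\,\ell(0)/\ell(z)$, which extends to $z=1$ by continuity. Therefore
$$
\Psi(z)\ge\Psi_{j(z)}(z)>0,\qquad z_0<z\le1. \tag{12}
$$
This proves (a).

For (b), put $x=C/(2-C)$, so that $1+\zeta x>0$. Let $z_*=-1/\max_i\lambda_i$ be the largest zero of $\Psi$. By (12), $z_*\le z_0$. Let $J=(\max(z_0,\zeta),0]$.

Suppose first that $j(z)>2$ throughout $J$. Then (11) gives $\det(I+z\Omega)\ge(1+\zeta x)^k>0$ on $J$. The determinant vanishes at $z_0$, so $\zeta>z_0\ge z_*$. Now (12) applies at $\zeta$, with $j(\zeta)\ge2$, and (b) follows.

Otherwise, let $z_1$ be the largest point of $J$ with $j(z_1)\le2$. The function $q(z)=\Psi(z)-1-zx$ is convex on $[z_*,0]$, and $q(0)=0$. There are two possibilities.

- If $z_1<0$, then $j(z_1)=2$, and (12) gives $q(z_1)\ge0$.
- If $z_1=0$, then letting $z\uparrow0$ in (12) gives $\Psi'(0)\le C\{j(0)-1\}/\{j(0)-C\}$. This is at most $x$, because $C<1$ and $j(0)\le2$. Hence $q'(0)\le0$.

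In either case convexity gives $q\ge0$ on $[z_*,z_1]$. At $z_*$ this says $1+z_*x\le0$, so $z_*<\zeta<z_1$. Thus every $1+\zeta\lambda_i$ is positive, and $\Psi(\zeta)\ge1+\zeta x=\Psi_2(\zeta)$. ∎

### 5.3 From the Determinant to the Tails

Let $\Xi=\xi_1+\dots+\xi_{k-1}$, $T=\xi_0/\Xi$ and $B=kT/(1+T)$. Then $(k-1)T$ is distributed as $F$, $B/k\sim\text{Beta}(m,N)$, and $E[B]=1$.

Let $\mathcal E$ be either the upper tail $\{T>t\}=\{B>C\}$ or the lower tail $\{T<t\}=\{B<C\}$. Put
$$
\gamma=\Pr(\mathcal E),\qquad \bar C=E[B\mid\mathcal E],\qquad \zeta=\frac{\bar C-1}{t(k-\bar C)}. \tag{13}
$$

**Lemma 3.** *For the upper tail $0<\zeta\le1$, and for the lower tail $\zeta<0$. If $1+\zeta\lambda_i>0$ for all $i$, then the corresponding tail probability of $R$ at $(k-1)t$ is at most*
$$
\gamma\,\{\Psi_k(\zeta)/\Psi(\zeta)\}^m .
$$

The convexity step below is a one-dimensional case of a theorem of Borell (1975), and the last step uses the classical independence of a gamma sum and its proportions.

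*Proof.* The density of $T$ is $f(y)\propto y^{m-1}(1+y)^{-m-N}$. Hence $\phi=f^{-1/(N+1)}$ is proportional to $(1+y)^{1+c}y^{-c}$, where $c=(m-1)/(N+1)\ge0$. It is convex, since $\phi''/\phi=c(1+c)/\{y(1+y)\}^2$.

Let $G(y)$ be $\Pr(T>y)$ or $\Pr(T<y)$, according to the tail. We claim that $G^{-1/N}$ is convex, or equivalently that $NGG''\le(N+1)(G')^2$. Only points with $G''>0$ need checking, and at such a point $\phi$ increases in the direction of the tail. Bounding $\phi$ below by its tangent and integrating over the tail gives $G\le\phi^{-N}/(N|\phi'|)$. The claim follows, because $G''=(N+1)|\phi'|\phi^{-N-2}$ and $(G')^2=\phi^{-2N-2}$.

Integrating the identity $\{yf(y)\}'=mf(y)\{1-ky/(1+y)\}$ over the tail gives $-tG'(t)=m\gamma(\bar C-1)$. By (13), $1+\zeta t=(k-1)/(k-\bar C)>0$ and
$$
-\frac{G'(t)}{NG(t)}=\frac{\zeta}{1+\zeta t}. \tag{14}
$$
This gives the sign of $\zeta$. For the upper tail, $f(y)(1+y)^{N+1}$ is nondecreasing, so $G(t)\ge f(t)(1+t)/N$. Then (14) implies $\zeta\le1$.

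By (14), the tangent inequality for $G^{-1/N}$ at $t$ gives
$$
G(y)\le\gamma\left(\frac{1+\zeta t}{1+\zeta y}\right)^N\qquad\text{for }y>0\text{ with }1+\zeta y>0. \tag{15}
$$
The weighted average $\Lambda=\sum_i\lambda_i\xi_i/\Xi$ is independent of $(\xi_0,\Xi)$. By (8), the tail probability of $R$ equals $E[G(\Lambda)]$. Moreover $1+\zeta\Lambda>0$, and
$$
E[(1+\zeta\Lambda)^{-N}]=E[e^{-\zeta\Lambda\Xi}]=\Psi(\zeta)^{-m}.
$$
Putting $y=\Lambda$ in (15) and taking expectations proves the lemma. ∎

The last lemma is a tail inequality in the spirit of Grünbaum (1960).

**Lemma 4.** *Let $U>0$ have mean 1, and let $\log U$ have a log-concave density. Suppose $0<\Pr(U<u)\le e^{-2}$, and write $E[U\mid U<u]=e^{-L}$. Then $L>0$ and $u\le e^{-L}(1+L/2)$.*

*Proof.* Put $\gamma=\Pr(U<u)$ and $\bar u=e^{-L}$. Then $\bar u<\min(u,1)$, so $L>0$ and $\rho=\bar u/(u-\bar u)>0$.

Let $\pi(w)=E[(w-U)_+]$. The function $e^{-y}\pi(e^y)$ is the convolution of $(1-e^{-y})_+$ with the density of $\log U$. Both are log-concave, so $\log\pi(e^y)$ is concave. Since $\pi(u)=\gamma\bar u/\rho$ and $u\pi'(u)/\pi(u)=\rho+1$, for every $w>0$ we have
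$$
w-1\le\pi(w)\le\frac{\gamma\bar u}{\rho}\left(\frac wu\right)^{\rho+1}.
$$
Taking $w=u/\bar u=1+1/\rho$ gives $\gamma\ge e^{-\rho L}$. Hence $1/\rho\le L/2$, and $u=\bar u(1+1/\rho)\le e^{-L}(1+L/2)$. ∎

### 5.4 Proof of Theorem 1

Choose $t$ so that $(k-1)t$ is the relevant quantile in (6). Then $\Pr(\mathcal E)=\gamma\le e^{-2}$. We verify the hypotheses of Lemma 2 and show that $\Psi_j(\zeta)$ decreases in $j$ over the range given there. This yields $\Psi(\zeta)\ge\Psi_k(\zeta)$, and (6) follows from Lemma 3.

For $x>-1$ define the decreasing function
$$
\omega(x)=\int_0^1\frac{1-s}{1+sx}\,ds=\frac{(1+x)\log(1+x)-x}{x^2}.
$$
With $x_j=\zeta C/(j-C)$, differentiation gives
$$
\frac{\partial}{\partial j}\log\Psi_j(\zeta)=\frac{x_j^2}{1+x_j}\left\{\omega(x_j)-\frac{C-1}{\zeta C}\right\}. \tag{16}
$$
The logarithm of a beta variable has a log-concave density when the second parameter is at least 1. Since $m,N\ge1$, Lemma 4 applies to both $B$ and $(k-B)/(k-1)$.

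*Upper tail.* Here $0<\zeta\le1$, so Lemma 2(a) applies. Write $x=x_k=\zeta t$. Use Lemma 4 with $U=(k-B)/(k-1)$ and $u=(k-C)/(k-1)$. By (13), $e^L=1+x$. Since $L(1+L/2)\le e^L-1=x$,
$$
\frac1u\ge\frac{1+x}{1+L/2}\ge\frac{(1+x)L}{x}.
$$
Consequently
$$
\frac{C-1}{\zeta C}=\frac{1/u-1}{x}\ge\omega(x).
$$
For $j\in(C,k]$ we have $x_j\ge x$, so (16) is nonpositive.

*Lower tail.* Use Lemma 4 with $U=B$ and $u=C$, and put $\delta=1-\bar C\in(0,1)$. Then
$$
1-C\ge\delta+\tfrac12(1-\delta)\log(1-\delta)=\frac\delta2+\frac{\delta^2}{2}\,\omega(-\delta)\ge\frac\delta2+\frac{\delta^2}{4}.
$$
Since $\bar C<C$, we also have $|\zeta|C=\delta(k-C)/(k-\bar C)\le\delta$. It follows that $C<1$, that
$$
\frac{C-1}{\zeta C}\ge\frac12+\frac\delta4,
$$
and that
$$
y:=-x_2=\frac{|\zeta|C}{2-C}\le\frac{\delta}{1+\delta/2+\delta^2/4}<1.
$$
Thus Lemma 2(b) applies. Furthermore, $y/(1-y)\le\delta/(1-\delta/2+\delta^2/4)\le4\delta/3$. For $j\ge2$ we have $x_j\ge-y$, so
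$$
\omega(x_j)\le\omega(-y)=\sum_{i=0}^\infty\frac{y^i}{(i+1)(i+2)}
\le\frac12+\frac{y}{6(1-y)}\le\frac12+\frac{2\delta}{9}<\frac12+\frac\delta4.
$$
Hence (16) is negative on $[2,k]$.

This proves (6). Under equal variances $R$ is distributed as $F$, which gives the equalities. ∎

## 6 Optimality and Sharpness

### 6.1 Significance Detection

A common task is to show that alpha exceeds a standard such as $0.7$. Fix $\alpha_0<\alpha_1<1$. The $F$ test rejects $H_0:\alpha\le\alpha_0$ when $(1-\alpha_0)/(1-\hat\alpha)>F_{1-\gamma}$. Under compound symmetry, its type II error rate at $\alpha_1$ is
$$
\gamma'=\Pr\left(F\le\frac{1-\alpha_1}{1-\alpha_0}\,F_{1-\gamma}\right).
$$

**Theorem 2.** *Assume the model of Section 3, with $\nu\ge2$ and $\gamma,\gamma'\le e^{-2}$. The $F$ test has size exactly $\gamma$, and its minimum power over $\alpha\ge\alpha_1$ is exactly $1-\gamma'$. No test of level $\gamma$ has greater minimum power, even if the item variances are known to be equal.*

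*Proof.* If $\alpha\le\alpha_0$, rejection implies $R>F_{1-\gamma}$. If $\alpha\ge\alpha_1$, acceptance implies $R\le F_{\gamma'}$. Theorem 1 bounds both probabilities. The bounds are attained under compound symmetry at $\alpha_0$ and $\alpha_1$.

The remaining assertion is the classical optimality of the $F$ test under compound symmetry. In that submodel the fitted means, $\mathbf v^TS\mathbf v$ and $\operatorname{tr}(PS)$ are sufficient. Under translations of the regression coefficients and a common change of scale, $\hat\alpha$ is a maximal invariant. The variable $1/(1-\hat\alpha)$ is distributed as $F/(1-\alpha)$, a family with monotone likelihood ratio. So the $F$ test is uniformly most powerful invariant.

For a dominated family and these groups, the Hunt–Stein theorem states that such a test maximizes the minimum power (Lehmann and Romano, 2005, Section 8.5). No level $\gamma$ test therefore has minimum power above $1-\gamma'$ on the submodel, and hence none does on the full model. ∎

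For instance, a sample size computed from the $F$ distribution for level 0.05 and power 0.90 remains sufficient under unequal variances. Reversing the inequalities gives the same result for testing $H_0:\alpha\ge\alpha_0$.

### 6.2 Sharpness of the Conditions

**Theorem 3.**

*(a) For every $\gamma\in(e^{-2},1)$, the first inequality in (6) fails for $\nu=2$, some $k$, and some $\Sigma$ satisfying (3).*

*(b) Let $k\ge3$, and let $H_0$ have the form (3) with $-1/(k-1)<\eta<1$. Let $H$ be symmetric, with unit diagonal and off-diagonal entries that are not all equal. If $H$ is close enough to $H_0$, then it arises through (2) from a positive definite $\Sigma$ with the following property: for every $\gamma\in(0,1/2)$, both inequalities in (6) fail for all large $\nu$.*

*Proof.* (a) Take independent items, so that $\alpha=0$. For $\nu=2$, the event $R>F_{1-\gamma}$ is $\mathbf 1^TS\mathbf 1>C_k\operatorname{tr}S$, where
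$$
C_k=k\left(1-\gamma^{1/(k-1)}\right)\longrightarrow c:=\log(1/\gamma)\in(0,2)\quad\text{as }k\to\infty.
$$
Give $j\ge2$ items variance 1, and let the other variances tend to zero. Then $\mathbf 1^TS\mathbf 1/\operatorname{tr}S$ converges in law to $j$ times a $\text{Beta}(1,j-1)$ variable. For $j>C_k$, the probability of the event therefore tends to $(1-C_k/j)^{j-1}$. Now
$$
(j-1)\log(1-c/j)=-c+\frac{c(1-c/2)}{j}+O(j^{-2})>-c
$$
for large $j$. Fix such a $j$, then take $k$ large, and then take the remaining variances small. The probability exceeds $\gamma$.

(b) For any positive definite $\Sigma$, the delta method gives $\sqrt\nu\log R\to N(0,\tau^2)$ in law, where
$$
\tau^2=2\left[1+\frac{\operatorname{tr}\{(P\Sigma P)^2\}}{\{\operatorname{tr}(P\Sigma)\}^2}-\frac{2\|P\Sigma\mathbf v\|^2}{\mathbf v^T\Sigma\mathbf v\,\operatorname{tr}(P\Sigma)}\right]. \tag{17}
$$
This is a form of the formula of van Zyl, Neudecker and Nel (2000). The corresponding variance for $F$ is $2k/(k-1)$.

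Write $\mathbf d=D\mathbf 1$. By (2), the equation $\Sigma\mathbf 1=\mathbf 1$ is
$$
\{\operatorname{diag}(H\mathbf 1)+H\}\,\mathbf d=2\cdot\mathbf 1.
$$
At $H_0$ this system is nonsingular, and its solution makes $\Sigma$ a positive multiple of $H_0$. For $H$ near $H_0$, its solution therefore gives a positive definite $\Sigma$ with $P\Sigma\mathbf v=0$.

If $P\Sigma P$ were a multiple of $P$, then $\Sigma$ would be compound symmetric and the off-diagonal entries of $H$ would be equal. So the $k-1$ nonzero eigenvalues of $P\Sigma P$ are not all equal. The Cauchy–Schwarz inequality in (17) then gives $\tau^2>2k/(k-1)$, and both tail probabilities have limits greater than $\gamma$. ∎

Essential tau-equivalence, the usual assumption behind alpha, cannot replace (3). Let $\Sigma$ be $s\mathbf 1\mathbf 1^T$ plus a diagonal matrix of error variances. The last term of (17) vanishes as $s\to\infty$, and the middle term approaches 1 when one error variance dominates. For large $k$, the limiting coverage of a nominal 95% interval can thus approach $2\Phi(1.96/\sqrt2)-1\approx83.4\%$, where $\Phi$ is the standard normal distribution function.

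## 7 Health Literacy Example

The data analysed by Liu, Hu and Zhou (2017) have three items, five covariates and 3375 subjects, of whom 382 have missing income. If missingness is independent of the responses given the covariates, Theorem 1 applies conditionally to the 2993 complete cases, with $\nu=2987$.

Those authors report a common pairwise alpha of $0.86$, with 95% interval $(0.72,1.00)$. We do not have the data, so the following is only an illustration. By (4), their estimate corresponds to $\hat\alpha\approx0.902$. Here $F_{0.025}\approx0.94$ and $F_{0.975}\approx1.06$, so (5) and (4) would give an interval of about $(0.85,0.87)$ for $\alpha_*$. This interval requires normality, which theirs does not.

## 8 Discussion

For normal responses with a common pairwise alpha, unequal item variances reduce neither the coverage of the $F$ interval nor the best guaranteed power at the usual error rates. Two extensions follow directly.

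- **Discrete covariates.** Suppose subjects fall into $Q$ independent strata. Stratum $s$ has its own mean coefficients and item variances, at least two residual degrees of freedom, and pairwise alpha $1-\exp(\mathbf W_s^T\theta)$. Requiring each of these alphas to lie in its stratum's interval defines a polyhedral confidence region for $\theta$ with coverage at least $(1-2\gamma)^Q$.
- **Other covariance structures.** The proof of (6) uses (3) only through (7). Under the sphericity condition $P\Sigma P\propto P$ of Huynh and Feldt (1970), $\Omega$ has the block form of Lemma 1 with $A=I$. Then $\Delta=(k-2)\kappa z^2\|\mathbf b\|^2/(1+z)^2\ge0$, so (6) holds there too.

The results require normality and a covariance matrix that is constant within each stratum, so they do not cover variances or alphas that vary continuously between subjects. The interval can be conservative when the variances are very unequal. We have shown that $e^{-2}$ is sharp for the upper tail, uniformly in $k$ and $\nu$, but not that it is sharp for the lower tail. Finally, Lemma 3 and our use of Lemma 4 need $\nu\ge2$, so the case $\nu=1$ with nonzero alpha is not settled here.
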